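# The Price of Causal Masks: A Nearly Quadratic Worst-Case Lower Bound for Graph-Constrained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can be made to respect a causal diagram by masking every path from a non-parent to a prediction. `CaLM` uses this principle to obtain counterfactual coverage, assuming sufficient capacity. We determine its worst-case cost in activation memory, up to a subpolynomial factor. For every large $L$, we construct an unconfounded structural causal model on $L$ binary variables that an ordinary left-to-right Transformer represents exactly, using three attention layers and polylogarithmic width. In contrast, every finite-precision Transformer whose token-level masks enforce the diagram needs $L^{2-o(1)}$ bits of activations to predict the outcomes with a constant advantage over guessing. The bound allows any depth, auxiliary tokens, arbitrary feed-forward maps, and input-dependent masks that track dependence monotonically. If each attention term may combine $g\le L$ separately masked features, the optimal size for this model is $L^{2-o(1)}/g$. Smaller simulators cannot fit the observational distribution and fail on point-identified counterfactuals. Conversely, multiplying the number of tokens by $O(L)$ always suffices to impose the attention restrictions of `CaLM` on a Transformer with compatible mechanisms. These restrictions are therefore nearly optimal among token-level masks in the worst case.

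## 1 Introduction

A causal diagram specifies which variables each mechanism may use. Neural simulators commonly impose this information by removing connections, so that the restriction holds for every value of the weights (Germain et al., 2015; Wehenkel & Louppe, 2021; Chen et al., 2023). For Transformers, `CaLM` (Anonymous, 2026) gives each variable a private block of computation tokens that reads only the values of its parents. With sufficient capacity, the fitted class attains the sharp bounds on counterfactual queries (Anonymous, 2026, Thm. 6).

Private blocks give up a resource that ordinary Transformers use freely: a representation computed once can serve every later prediction. One might hope to recover this resource by sharing tokens among mechanisms, changing the mask between layers, or choosing the mask from the input. The following example shows the obstacle.

**Example 1.** Let $X_\alpha$ be bits indexed by $\alpha\in\mathbb F_2^t$, and let $Y_\beta$ be the parity of those with $\langle\alpha,\beta\rangle=1$. The summary $\sigma=\sum_\alpha X_\alpha\alpha$ determines every outcome, since $Y_\beta=\langle\sigma,\beta\rangle$. The non-parents of $Y_\beta$ enter $\sigma$ and then cancel. A mask cannot recognize this cancellation, so it must hide $\sigma$ from $Y_\beta$. Here little is lost, because one attention head can count the parents directly.

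Now take $mk$ independent copies of the inputs, with summaries $\sigma_{\rho,i}$, and let $Y_\beta=\sum_{\rho=1}^m\prod_{i=1}^k\langle\sigma_{\rho,i},\beta\rangle$. This is a polynomial in $\beta$, so at most $t^k$ shared coefficients determine all the outcomes. The direct masked computation instead stores $m$ intermediate results for each outcome. □

This raises a general question: when a small Transformer already computes mechanisms compatible with a diagram, how much larger must it become for its masks to guarantee compatibility? We study this question through *scoped networks* (Def. 2), which include finite-precision masked Transformers. Our contributions are as follows:

1. We construct a causal model on $L$ variables that an ordinary Transformer represents exactly with $L\operatorname{polylog}L$ bits of activations (Thm. 5).
2. We prove that scoped networks enforcing its diagram need $L^{2-o(1)}/g$ bits to beat guessing by a constant, where $g=1$ for token-level masks (Thm. 6). We give nearly matching upper bounds (Prop. 7).
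3. We derive lower bounds on Transformer width, observational fit, and counterfactual error for this model (Sec. 4).

The closest earlier result is the nearly linear gap between XOR and OR circuits (Jukna & Sergeev, 2013; Boyar & Find, 2015). It separates the two kinds of dependence for gates of fan-in two, but its linear examples cost only one attention head per output. We combine its low-rank matrices with the function and restriction method of Razborov & Wigderson (1993). The new step is a communication protocol that simulates a masked network of any depth while charging each activation to only $O(\log L)$ outcomes. App. B discusses these connections.

## 2 Structural Causal Models and Certified Simulators

We consider structural causal models (SCMs) without unobserved confounding (Pearl, 2009). The endogenous variables $\mathbf Z=(Z_1,\ldots,Z_L)$ are binary, and each is generated as $Z=f_Z(\mathbf{Pa}_Z,U_Z)$. Parents precede their children, and the exogenous variables $\mathbf U=(U_Z)_Z$ are independent. An SCM is *compatible* with a diagram $\mathcal G$ if its mechanisms use only the parents allowed by $\mathcal G$. Logarithms have base two.

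**Counterfactuals.** To evaluate $P(Y_{\mathbf x'}=1\mid\mathbf Z=\mathbf z)$, one conditions $\mathbf U$ on the factual trajectory, replaces the mechanisms of $\mathbf X$ by $\mathbf x'$, and evaluates the other mechanisms at the same exogenous values. The first step is called abduction.

### 2.1 Certified Simulators

A lower bound on masking should not depend on a particular token layout. We therefore attach to each intermediate result a *scope*, the set of inputs that it may use, and leave its local computation unrestricted.

**Definition 2 (Scoped network).** A scoped network of *order* $g\ge1$ takes an assignment of $\mathbf Z\cup\mathbf U$ as input. It consists of an ordered list of $A$ *activations*. Each activation $v$ has a state $h_v\in\{0,1\}^b$ and a scope $S_v\subseteq\mathbf Z\cup\mathbf U$, where $b\ge1+\lceil\log A\rceil$.

An *initial* activation has a fixed scope with at most one element, and its state is a function of the value in that scope. Every other activation $v$ has an earlier *predecessor* $v^-$ and a fixed list of at most $A$ tuples, each containing at most $g$ earlier activations. It is evaluated as follows:

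1. The scope $S_v$ is a function of $h_{v^-}$. It must contain $S_{v^-}$ on every input.
2. Each tuple produces a *message*, which is a function of $h_{v^-}$ and the states of the tuple's members. The state of a member $v'$ is replaced by a blank symbol $\bot$ unless $S_{v'}\subseteq S_v$.
3. The messages are added in a commutative monoid with at most $2^b$ elements. The state $h_v$ is a function of $h_{v^-}$ and this sum.

The functions and monoids are arbitrary and may differ across activations, and message functions may differ across tuples. Each $Z$ has a distinct *readout* activation whose state determines the generated value of $Z$. The network *certifies* $\mathcal G$ if that readout's scope lies in $\mathbf{Pa}_Z\cup\{U_Z\}$ for every $Z$ and every input. Its *size* is $s=Ab$. □

For a Transformer, an activation is a token at a given layer, and its predecessor is the same token one layer below. The sum is attention, and the scope is the set of inputs with an unmasked path to the activation. Token-level masks have order one. They certify $\mathcal G$ when no path leads from an excluded input to a readout, as in `CaLM`. Masks on individual features are covered by treating each scalar as an activation and taking $g$ proportional to the width. App. A.2 gives both translations and our arithmetic convention.

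Def. 2 also lets a token use what it has read to decide what it may read next. This freedom preserves soundness.

**Proposition 3 (Dependence of an activation).** *Suppose two input assignments agree on a set $R$, and $S_v\subseteq R$ under one of them. Then $v$ has the same scope and state under both. In particular, a network that certifies $\mathcal G$, together with independent exogenous variables, defines an SCM compatible with $\mathcal G$.* □

The proof is in App. A.1. We call this SCM a *certified simulator*.

## 3 The Cost of Encoding a Causal Diagram

Throughout, $L$ is sufficiently large. Set

$$
\lambda=\lceil\log L\rceil,\qquad k=\lceil\sqrt\lambda\rceil,\qquad t=6\lambda,\qquad J=\lfloor L/2\rfloor,
$$

and let $n$ be the largest power of two not exceeding $L/(8k\lambda)$.

**Constructing the diagram.** The causes come in pairs $X_{a,0},X_{a,1}$. For each *scale* $w\in\{1,2,4,\ldots,n\}$, create $n/w$ *rows*. A row $\rho$ of scale $w$ consists of $k$ blocks $B_{\rho,1},\ldots,B_{\rho,k}$, each containing $w$ pairs. All blocks are disjoint. There are fewer than $2n$ rows and at most $2k\lambda n\le L/4$ causes.

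Give pair $a$ a label $\alpha_a\in\mathbb F_2^t$, and give outcome $Y_j$, for $1\le j\le J$, a label $\beta_j\in\mathbb F_2^t$. Each outcome has one parent in every pair:

$$
\mathbf{Pa}_{Y_j}=\{X_{a,\langle\alpha_a,\beta_j\rangle}: a\text{ is a pair}\}.
$$

By Lemma 10 in App. A.3, the labels can be fixed so that

$$
\text{any }t\text{ causes have fewer than }t\text{ common children.}\tag{1}
$$

**Definition 4 (The model $\mathcal M_L$).** The sequence consists of the causes $\mathbf X$, then enough padding variables to make the total length $L$, and then $Y_1,\ldots,Y_J$. Each cause equals its own exogenous fair bit. Each padding variable equals zero. The outcomes are

$$
Y_j=f_j(\mathbf X)=\sum_{\rho}\ \prod_{i=1}^k\ \sum_{a\in B_{\rho,i}}X_{a,\langle\alpha_a,\beta_j\rangle}\pmod 2.\tag{2}
$$

The diagram $\mathcal G_L$ has only the arrows from $\mathbf{Pa}_{Y_j}$ to $Y_j$. We write $P^*$ for the observational law. □

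**Simulation with the ordinary mask.** As in Example 1, Eq. 2 is a low-degree polynomial in $\beta_j$. A Transformer can compute its coefficients once, at the padding positions.

**Theorem 5 (A small exact simulator).** *There is a next-token Transformer with the ordinary left-to-right mask, $L+1$ tokens, and three single-head softmax attention layers that computes every mechanism of $\mathcal M_L$ on every supplied prefix. Its precision is $O(\log L)$ bits. Its width and the sizes of its multilayer ReLU feed-forward blocks are $\operatorname{polylog}L$. Decoding is greedy, with ties broken by a private fair bit.* □

The proof is in App. A.4. This Transformer is compatible with $\mathcal G_L$ and agrees with $\mathcal M_L$ on every counterfactual query. Its compatibility comes from its weights.

**Simulation with a certifying mask.** For a network certifying $\mathcal G_L$, let $\hat f_j(\mathbf x,\mathbf u)$ be its output for $Y_j$.

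**Theorem 6 (Lower bound for certified simulators).** *Let a scoped network of order $g$ and size $s$ certify $\mathcal G_L$. For every exogenous assignment $\mathbf u$ and uniformly random $\mathbf x$,*

$$
\frac1J\sum_{j=1}^J\Pr_{\mathbf x}\big[\hat f_j(\mathbf x,\mathbf u)=f_j(\mathbf x)\big]\le\frac12+\gamma,
\qquad
\gamma:=2^{8\sqrt{\log L}}\,\frac{gs}{L^2}.\tag{3}
$$

□

The proof is in App. A.5. It divides the activations according to the size of their scopes. By Eq. 1, an activation with a large scope is available to few outcomes. Activations with small scopes can be widely shared. However, after a random restriction, each is known to one of $k$ players in a communication game, so computing it costs no communication. A typical outcome can therefore be simulated with roughly $s/L$ bits, whereas its mechanism requires $L^{1-o(1)}/g$ bits. The multiple scales in Def. 4 allow one SCM to serve for all values of $g$.

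**Tightness.** A separate run of the original Transformer for each variable always gives a certified simulator. The dependence on $g$ in Eq. 3 is also necessary.

**Proposition 7 (Upper bounds).**

1. *Suppose a left-to-right Transformer with $N$ tokens, $D$ layers, and width $d$ receives its endogenous and exogenous inputs as tokens and computes mechanisms compatible with a diagram on $L$ variables. The same mechanisms can be computed with $O(LN)$ tokens, $D+O(1)$ layers, and width $O(d)$, using masks that obey the attention restrictions of `CaLM` at every layer.*
2. *For each $1\le g\le L$, a scoped network of order $g$ and size $O(L^2\log L/g)$, with fixed scopes, certifies $\mathcal G_L$ and computes $\mathcal M_L$ exactly.* □

The proof is in App. A.6. Thus, for $1\le g\le L$, the smallest certified simulator of $\mathcal M_L$ has size $L^{2-o(1)}/g$. The worst-case overhead of token-level masking is a factor $L^{1\pm o(1)}$, and private computation blocks attain it.

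## 4 Consequences for Counterfactual Simulation

### 4.1 Transformer Capacity

**Corollary 8 (Tokens, depth, and width).** *Consider a Transformer with $N$ tokens, $D$ layers, width $d$, and precision $p$, under the conventions of App. A.2. Suppose its masks certify $\mathcal G_L$ and its accuracy in Eq. 3, averaged over $\mathbf u$, is at least $2/3$. With token-level masks,*

$$
NDd\,\big(p+\log(NDd)\big)\ge L^2\,2^{-O(\sqrt{\log L})}.
$$

*With masks on individual features or weights, the same bound holds with the leading factor $d$ replaced by $d^2$.* □

Suppose that $N=L^{1+o(1)}$ and $D,p=L^{o(1)}$. Token-level masks then require width $L^{1-o(1)}$, and feature-level masks require width $L^{1/2-o(1)}$. By Thm. 5, polylogarithmic width suffices with the ordinary mask.

### 4.2 Observational Fit and Counterfactual Error

**Corollary 9 (Failure below the required size).** *Let $\mathcal S$ be a certified simulator for $\mathcal G_L$ with $\gamma\le1/16$. Then*

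$$
D_{\mathrm{TV}}(P^*,P^{\mathcal S})\ge\tfrac14,
\qquad
D_{\mathrm{KL}}(P^*\,\|\,P^{\mathcal S})\ge(1-3\gamma)J\ \text{ bits}.
$$

*For every $\mathbf z$ with $P^*(\mathbf z)>0$, the query $P((Y_j)_{\mathbf x'}=1\mid\mathbf Z=\mathbf z)$ is point-identified from $\mathcal G_L$ and $P^*$. For any abduction rule that maps $\mathbf z$ to a distribution on $\mathbf U$, the simulator's mean absolute error on this query, over uniform $j$ and $\mathbf x'$, is at least $1/2-\gamma$.* □

Both corollaries are proved in App. A.7. When $\gamma\to0$, the excess log loss is asymptotically at least one bit per outcome, which is the loss of a fair coin.

The corollary also applies to the program that approximates the coverage interval (Anonymous, 2026, Eq. 6 and Prop. 7). Suppose its total variation tolerance is below $1/8$, and the empirical law lies within that tolerance of $P^*$. By the triangle inequality, no simulator with $\gamma\le1/16$ is feasible. The capacity assumed by the coverage theorem can therefore exceed that of an exact Transformer simulator by a factor $L^{1-o(1)}$.

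## 5 Conclusion

Computing compatible mechanisms and guaranteeing compatibility through masks have different costs. We exhibited an SCM for which the first takes nearly linear activation memory, while the second takes nearly quadratic memory with token-level masks. Greater depth, shared auxiliary tokens, and monotone input-dependent masks do not close this gap. Within scoped networks, a polynomial saving on this SCM requires polynomially many separately masked features per attention term.

**Limitations.** The result is asymptotic and concerns a constructed diagram, whose labels are chosen by the probabilistic method. It gives no bound for the benchmark diagrams of Anonymous (2026). Size counts bits of activations, rather than arithmetic operations or peak memory with recomputation. The weights in Thm. 5 are constructed by hand, and we do not claim that training finds them. Whether some example reduces the factor $2^{O(\sqrt{\log L})}$ to a polylogarithmic one remains open.

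# Appendix

## A Proofs

### A.1 Dependence of an Activation

*Proof of Proposition 3.* Use induction on the order of the activations. The claim is immediate for an initial activation.

Otherwise, suppose $S_v\subseteq R$ under the first assignment. Then $S_{v^-}\subseteq R$ under that assignment, so $h_{v^-}$ is the same under both. Hence $S_v$ is the same under both.

Let $v'$ belong to a tuple of $v$. If $S_{v'}\subseteq S_v$ under either assignment, the induction hypothesis gives it the same scope and state under both. If not, its state is replaced by $\bot$ under both. All messages therefore agree, and so does $h_v$. For the last assertion, take $R=\mathbf{Pa}_Z\cup\{U_Z\}$. □

### A.2 Masked Transformers as Scoped Networks

**Conventions.** Stored numbers have at most $p$ bits. A softmax head subtracts the largest permitted score. It rounds each exponential, and each product of an exponential with a value coordinate, to $p$-bit fixed point. It then adds these terms exactly, divides, and rounds.

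The width $d$ bounds the residual dimension and the total dimension of the heads. Each token initially contains at most one input and arbitrary fixed positional information. Each variable has its own readout position. Masks may differ across layers and heads.

**Token-level masks.** Use two activations for each token at each layer. The first retains the token's previous state and computes the largest permitted score of each head, using coordinatewise maximum as its monoid. The second adds the softmax numerators and denominators and applies all positionwise operations. These sums can be taken in a product of cyclic groups large enough to avoid overflow.

Every tuple consists of one token from the previous layer. Give both activations the fixed scope consisting of all inputs that reach the token through unmasked attention and residual connections. No permitted state is then replaced by $\bot$. The network has

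$$
g=1,\qquad s=O\big(NDd\,(p+\log(NDd))\big).\tag{4}
$$

This translation allows arbitrary feed-forward maps, normalization, and score functions.

**Feature-level masks.** Now allow masks to remove individual weights or terms of attention scores, possibly differently for each pair of tokens. Here $d$ also bounds the feed-forward width, and each layer has a bounded number of sublayers.

Use one activation for each scalar feature, head maximum, and softmax sum. Its scope is the set of inputs with an unmasked path to it. Its predecessor is a constant initial activation with empty scope.

A positionwise operation uses one tuple of $O(d)$ scalars. An attention term uses at most $2d$ query and key coordinates, one value coordinate, and one maximum. Only unmasked coordinates are placed in these tuples. Thus $g=O(d)$, and $s$ obeys the bound in Eq. 4.

### A.3 Choice of the Diagram

The next lemma is a variant of the rank argument attributed to Avishay Tal by Boyar & Find (2015, Remark 1).

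**Lemma 10 (Few common children).** *There are labels satisfying Eq. 1.* □

*Proof.* Draw the $\alpha_a$ independently and uniformly from $\mathbb F_2^{6\lambda}$. Fix $t=6\lambda$ pairs and reveal their labels in order. If these labels have rank below $3\lambda$, then at least $3\lambda$ of them fall in the span of the earlier labels while that span has dimension below $3\lambda$.

For specified positions, this has probability at most $(2^{-3\lambda})^{3\lambda}$. There are at most $2^{6\lambda}$ sets of positions and $2^{6\lambda^2}$ sets of pairs. Since $2^{6\lambda+6\lambda^2-9\lambda^2}<1$, we can fix labels for which every $t$ pairs have rank at least $3\lambda$.

Next draw the $\beta_j$ independently and uniformly. On any $t$ pairs, the pattern $(\langle\alpha_a,\beta_j\rangle)_a$ is uniform on a space of dimension at least $3\lambda$. A given set of $t$ outcomes has identical patterns with probability at most $2^{-3\lambda(t-1)}$. A union bound over sets of pairs and outcomes gives

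$$
2^{12\lambda^2-18\lambda^2+3\lambda}<1.
$$

Fix labels with no such coincidence. If $t$ causes had $t$ common children, the causes would lie in distinct pairs, and the children would have identical patterns on those pairs. □

### A.4 Exact Simulation with the Ordinary Mask

*Proof of Theorem 5.* We first rewrite the mechanisms and then implement the resulting sums by attention.

**Shared coefficients.** Work over $\mathbb F_2$. Let $\xi_{a,\varepsilon}=(\alpha_a,1+\varepsilon)$ and $\eta_j=(\beta_j,1)$. Then $\langle\xi_{a,\varepsilon},\eta_j\rangle=1$ exactly when $X_{a,\varepsilon}$ is a parent of $Y_j$. For $c\in\{1,\ldots,t+1\}^k$, define

$$
\sigma_{\rho,i}=\sum_{a\in B_{\rho,i}}\sum_{\varepsilon\in\{0,1\}}X_{a,\varepsilon}\,\xi_{a,\varepsilon},
\qquad
\tau_c=\sum_\rho\prod_{i=1}^k\sigma_{\rho,i}[c_i].
$$

The innermost sum in Eq. 2 equals $\langle\sigma_{\rho,i},\eta_j\rangle$. Expanding the product gives

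$$
f_j(\mathbf X)=\sum_c\tau_c\prod_{i=1}^k\eta_j[c_i].\tag{5}
$$

There are at least $L/4$ padding positions. There are fewer than $2n=o(L)$ rows and $(t+1)^k=L^{o(1)}$ coefficients. Assign one padding position to each row and a later padding position to each coefficient.

A position encoding records the token's role, its relevant indices and label, and the type of the next variable. When that variable is $Y_j$, it also records $\eta_j$. These are $O(\lambda)$ bits.

**Attention computes parities over matches.** Use $4\lambda$ fractional bits. Give each token Boolean query, key, and value vectors, and let the score be

$$
-(4\lambda+2)\langle\text{query},\text{key}\rangle.
$$

Say that a visible token *matches* if the inner product is zero. The beginning-of-sequence token has key zero, so the largest score is zero. After rounding, matching tokens have unnormalized weight one, and all other tokens have weight zero.

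Include one value coordinate that equals one at every token. Suppose $K$ tokens match, and $C$ of them have a one in some other value coordinate. The head returns $y_0$ and $y$ within $2^{-4\lambda}$ of $1/K$ and $C/K$. Since $0\le C\le K\le L+1$,

$$
|y/y_0-C|\le 2K(K+1)2^{-4\lambda}<\tfrac12.
$$

A Boolean circuit of size polynomial in $\lambda$ can therefore recover $C\bmod2$ from the bits of $y$ and $y_0$.

A ReLU network can extract these bits successively. Indeed, when $y-\theta$ is a multiple of $2^{-4\lambda}$,

$$
\mathbf 1\{y\ge\theta\}=\operatorname{ReLU}\big(2^{4\lambda}(y-\theta)+1\big)-\operatorname{ReLU}\big(2^{4\lambda}(y-\theta)\big).
$$

It can also implement each Boolean gate with a constant number of units. Thus one head followed by a feed-forward block of polylogarithmic size computes the coordinatewise parity of the matching values.

**The three layers.** A feed-forward block before each attention layer prepares the following vectors. Unspecified vectors are zero, apart from the constant value coordinate. Results are written into unused residual coordinates.

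1. Row token $\rho$ uses its binary index followed by the complement as its query. A cause uses the complement of its row index followed by that index as its key. It therefore matches exactly its own row among the row tokens. If $a\in B_{\rho,i}$, the value of $X_{a,\varepsilon}$ is $X_{a,\varepsilon}\xi_{a,\varepsilon}$, placed in the $i$th of $k$ slots. The row token obtains $(\sigma_{\rho,1},\ldots,\sigma_{\rho,k})$.
2. Coefficient token $c$ uses the indicator of $\{(i,c_i):1\le i\le k\}$ as its query. Row token $\rho$ uses the complement of $(\sigma_{\rho,1},\ldots,\sigma_{\rho,k})$ as its key and one as its value. They match exactly when $\prod_i\sigma_{\rho,i}[c_i]=1$. The coefficient token obtains $\tau_c$.
3. The position preceding $Y_j$ uses the complement of $\eta_j$ as its query. Coefficient token $c$ uses the indicator of $\{c_1,\ldots,c_k\}$ as its key and $\tau_c$ as its value. By Eq. 5, the result is $f_j(\mathbf X)$.

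Every required token is visible under the left-to-right mask. The final block returns equal logits when the next variable is a cause. It favors zero for a padding variable and $f_j(\mathbf X)$ for $Y_j$. The supplied values of padding variables and outcomes are never used, so the mechanisms agree with $\mathcal M_L$ on every prefix. □

### A.5 Lower Bound for Certified Simulators

We use the bound of Babai et al. (1992) for the generalized inner product. In their communication model, $k\ge2$ players write bits on a common board. The input is a matrix in $\mathbb F_2^{m\times k}$, and player $i$ sees every column except column $i$.

**Lemma 11 (Babai et al., 1992).** *Suppose a deterministic protocol writes at most $T$ bits and its output is determined by the board. For a uniform input $z$, its output equals $\sum_{\rho=1}^m\prod_{i=1}^kz_{\rho,i}\bmod2$ with probability at most*

$$
\tfrac12+2^{T-1}\exp(-m/4^{k-1}).
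$$

□

This is their discrepancy bound $\exp(-m/4^{k-1})$, summed over at most $2^T$ transcripts.

*Proof of Theorem 6.* Fix $\mathbf u$. Set the supplied padding and outcome values to zero. By Prop. 3, this changes no outcome readout. All states and scopes are now functions of $\mathbf x$.

**Choosing a scale.** Distinct readouts give $s\ge L$. If $s>L^2$, then $\gamma>1$ and there is nothing to prove. If $gt\,32^k>n$, then $n>L/(16k\lambda)$ gives

$$
\frac{gs}{L^2}\ge\frac gL>\frac1{16k\lambda t\,32^k}\ge2^{-8\sqrt{\log L}},
$$

and again $\gamma>1$. We may therefore assume $s\le L^2$ and choose a scale $w\le n$ with

$$
gt\,32^k\le w<2gt\,32^k.\tag{6}
$$

Let $m=n/w$ be the number of rows at this scale.

**Footprints.** On input $\mathbf x$, call an activation *heavy* if its scope contains at least $t$ causes, and *light* otherwise. Following predecessors from any activation $v$ leads to an initial activation, which is light. Scopes increase along this chain toward $v$.

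Let $v^\circ$ be the last light activation on the chain, possibly $v$ itself. The *footprint* of $v$ is the set of causes in $S_{v^\circ}$.

A *bundle* is either a single activation or one of the tuples in the network. Its footprint is the union of its members' footprints. There are at most $A+A^2\le s^2\le L^4$ bundles, and each footprint has fewer than $gt$ elements.

**A random restriction.** Draw $j$ and $\mathbf x$ independently and uniformly. Independently choose one uniform pair from every block at scale $w$. Call the member of that pair in $\mathbf{Pa}_{Y_j}$ *live*. Let $V_i$ consist of the $m$ live causes in the blocks with index $i$.

Let $\mathcal E$ be the event that the footprint of every bundle misses at least one of $V_1,\ldots,V_k$. Conditional on $j$ and $\mathbf x$, all footprints are fixed and the sets $V_i$ are independent. Each cause belongs to $V_i$ with probability at most $1/w$. By Eq. 6 and $k^2\ge\log L$,

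$$
\Pr[\mathcal E^c]\le L^4(gt/w)^k\le L^4\,2^{-5k^2}\le1/L.\tag{7}
$$

Make $j$, the chosen pairs, and the values of all non-live causes public. Player $i$ also sees all live values outside $V_i$. Conditional on the public information, the live values $z_{\rho,i}$ are uniform, and

$$
f_j(\mathbf x)=c_0+\sum_{\rho\text{ of scale }w}\ \prod_{i=1}^k(z_{\rho,i}+c_{\rho,i})\pmod2
$$

for public bits $c_0,c_{\rho,i}$. Flipping known input and output bits does not affect Lemma 11, so that lemma applies to this function.

**What each player knows.** A bundle is *owned* by the least $i$ for which its footprint misses $V_i$, if such an $i$ exists. We claim that player $i$ can identify the bundles it owns without communication. For each member of such a bundle, it can also determine whether the member is light and, if so, its scope and state.

To see this, let $\mathbf x^{(i)}$ be $\mathbf x$ with $V_i$ set to zero. Player $i$ can evaluate the whole network on $\mathbf x^{(i)}$. Suppose the footprint of $v$ misses $V_i$ under either $\mathbf x$ or $\mathbf x^{(i)}$, and take $v^\circ$ under that assignment.

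By Prop. 3, $v^\circ$ has the same scope and state under both assignments. If $v^\circ\ne v$, its state determines the scope of the next activation on the chain, which is therefore heavy under both. Hence $v^\circ$ is the last light activation under both assignments.

Player $i$ thus recognizes every footprint that misses $V_i$ and knows it exactly, together with $v^\circ$ and its scope and state. Since the sets $V_1,\ldots,V_k$ are public, the claim follows.

**Charging activations to outcomes.** Call $v$ *charged* if it is heavy and $S_v\subseteq\mathbf{Pa}_{Y_j}\cup\{U_{Y_j}\}$. Let $C_j(\mathbf x)$ count the charged activations. By Eq. 1, for every $\mathbf x$,

$$
\sum_{j=1}^JC_j(\mathbf x)\le tA.\tag{8}
$$

Since scopes increase along chains, the predecessor of a charged activation is either light or charged.

**The protocol.** The following three stages compute $\hat f_j(\mathbf x,\mathbf u)$ whenever $\mathcal E$ holds.

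*Stage 1.* Each player lists every charged $v$ whose predecessor is light and is owned by that player as a single-activation bundle. The player can recognize these activations because it knows $h_{v^-}$, which determines $S_v$. An entry consists of a continuation bit, the index of $v$, and $h_{v^-}$. It takes at most $2b$ bits. Each list ends with one stop bit.

*Stage 2.* The players process the activations in order. They maintain common knowledge of which earlier activations are charged, together with those activations' scopes and states.

On $\mathcal E$, an activation $v$ is charged exactly when it was listed, or when $v^-$ is charged and the scope determined by $h_{v^-}$ lies in $\mathbf{Pa}_{Y_j}\cup\{U_{Y_j}\}$. Everyone can test this condition. If it holds, everyone knows $h_{v^-}$ and $S_v$.

For a charged $v$, each player writes the sum of the messages from those tuples of $v$ that it owns. The owner can compute each message, because a member $v'$ falls into one of three cases:

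- If $v'$ is light, the owner knows its scope and state.
- If $v'$ is heavy and charged, its scope and state are already public.
- If $v'$ is heavy and uncharged, then $S_{v'}\not\subseteq S_v$, so its state is replaced by $\bot$.

On $\mathcal E$, every tuple has exactly one owner. The $k$ partial sums therefore determine $h_v$, at a cost of $kb$ bits.

*Stage 3.* Because the network certifies $\mathcal G_L$, the readout for $Y_j$ is either charged or light. In the first case, its output is public. In the second, its owner writes the output bit and the other players write zero.

On $\mathcal E$, the total communication is at most

$$
2k+(k+2)b\,C_j(\mathbf x).\tag{9}
$$

Outside $\mathcal E$, the players follow the same rules, treating as charged the activations that pass the public test in Stage 2. Their output may then be wrong, but each transmission still depends only on the sender's view and the board. The rules therefore define a protocol on all inputs.

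**Bounding the accuracy.** Set $T=m/4^{k-1}$. Stop the protocol and output zero if it has not finished within $\lfloor T\rfloor$ bits. Conditional on any public information, Lemma 11 bounds its probability of returning $f_j(\mathbf x)$ by $\frac12+\frac12(2/e)^T$.

The stopped protocol agrees with the network unless $\mathcal E$ fails or Eq. 9 exceeds $T$. Eqs. 7 and 8 and Markov's inequality give

$$
\Pr_{j,\mathbf x}[\hat f_j=f_j]-\frac12
\le\frac12(2/e)^T+\frac1L+\frac{2k+(k+2)ts/J}{T}.
$$

We have $T(2/e)^T<2$ for all $T>0$, as well as $T\le L$ and $s\ge J$. The right-hand side is therefore at most

$$
\frac{\big(2+2k+(k+2)t\big)s}{JT}\le\frac{3kts}{JT}.
$$

Finally, $J\ge L/3$. Eq. 6 and $n>L/(16k\lambda)$ give $T>L/(8k\lambda tg\,128^k)$. Thus the advantage is at most

$$
72k^2\lambda t^2\,128^k\,\frac{gs}{L^2}\le2^{8\sqrt{\log L}}\,\frac{gs}{L^2}
$$

for all sufficiently large $L$, independently of the network. □

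### A.6 Upper Bounds

*Proof of Proposition 7.* For Part 1, recall the three restrictions of `CaLM`. Value tokens read only themselves. Computation tokens read only the permitted value tokens and earlier or current computation tokens of their own block. Readouts read only computation tokens of their own block.

For each $Z$, create one computation token for every position of the original Transformer. In the first layer, a token representing an input in $\mathbf{Pa}_Z\cup\{U_Z\}$ attends only to that input's value token and forms the original embedding. A token representing any other input uses the embedding of a fixed default value. Tokens carrying no input keep their original embeddings.

Next run the original layers within each block, with the left-to-right mask and the original position encodings. In a last layer, the readout copies the output for $Z$. Separate groups of coordinates can hold the input embeddings, the simulated layers, and the final output, so the width is $O(d)$. When they have nothing to compute, value and computation tokens attend to themselves, and readouts attend to a computation token in their block.

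Each block evaluates the original Transformer with the excluded inputs set to defaults. By compatibility, this does not change its output for $Z$. The masks obey all three restrictions, and there are $O(LN)$ tokens.

For Part 2, use an initial activation for each input and one constant initial activation to serve as predecessor. Readouts for causes copy their exogenous bits, and readouts for padding variables return zero.

The readout for $Y_j$ adds one message per row modulo two. If the row's scale satisfies $kw\le g$, its tuple consists of the $kw$ parents in that row. The message is the corresponding product in Eq. 2.

For each other row, create $k$ activations that compute the block parities and one that multiplies them. These use tuples of length one, with XOR and AND as their monoids. The product supplies the row's message. Give all these activations, and the readout, the scope $\mathbf{Pa}_{Y_j}$.

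The number of rows with $kw>g$ is at most $\sum_{w>g/k}n/w\le2nk/g$, where the sum runs over scales. Hence

$$
A=O(L+Jnk^2/g)=O(L^2/g),
$$

using $nk^2\le L$ and $g\le L$. Taking $b=O(\log L)$ proves the claim. □

### A.7 Capacity, Observational Fit, and Counterfactual Error

*Proof of Corollary 8.* Averaging Eq. 3 over $\mathbf u$ gives $\gamma\ge1/6$. Substitute the bounds on $g$ and $s$ from App. A.2. □

*Proof of Corollary 9.* Let $\mu$ be the uniform law of $\mathbf X$, and let $\nu$ be its law under $\mathcal S$. Define

$$
q_j(\mathbf x)=\Pr_{\mathbf U}[\hat f_j(\mathbf x,\mathbf U)=f_j(\mathbf x)],
\qquad
\bar q(\mathbf x)=\frac1J\sum_jq_j(\mathbf x).
$$

Thm. 6 gives $\mathbb E_\mu\bar q\le\frac12+\gamma$. Let $\mathbf z(\mathbf x)$ be the trajectory generated from $\mathbf x$ by $\mathcal M_L$. By Prop. 3 and independence of the exogenous variables,

$$
P^{\mathcal S}(\mathbf z(\mathbf x))\le\nu(\mathbf x)\prod_jq_j(\mathbf x)\le\nu(\mathbf x)\bar q(\mathbf x).
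$$

Bounding a minimum by a geometric mean and applying Cauchy–Schwarz gives

$$
1-D_{\mathrm{TV}}(P^*,P^{\mathcal S})
\le\sum_{\mathbf x}\sqrt{\mu(\mathbf x)\nu(\mathbf x)\bar q(\mathbf x)}
\le\sqrt{\tfrac12+\gamma}\le\tfrac34.
$$

Jensen's inequality gives

$$
D_{\mathrm{KL}}(P^*\|P^{\mathcal S})
\ge D_{\mathrm{KL}}(\mu\|\nu)-\sum_j\mathbb E_\mu\log q_j
\ge-J\log(\tfrac12+\gamma)\ge(1-3\gamma)J.
$$

Now consider any SCM compatible with $\mathcal G_L$ and $P^*$. Every $\mathbf x'$ has positive probability, and $U_{Y_j}$ is independent of $\mathbf X$. Since $Y_j=f_j(\mathbf X)$ almost surely, we must have $(Y_j)_{\mathbf x'}=f_j(\mathbf x')$ almost surely. This remains true after conditioning on $\mathbf z$. The query is therefore point-identified, with value $f_j(\mathbf x')\in\{0,1\}$.

The simulator's absolute error equals the probability, under its abduction distribution, that $\hat f_j(\mathbf x',\mathbf U)\ne f_j(\mathbf x')$. That distribution depends on neither $j$ nor $\mathbf x'$. Averaging Eq. 3 over it proves the last claim. □

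## B Related Work

**Graph-constrained networks.** MADE imposes an ordering through weight masks (Germain et al., 2015). Graphical normalizing flows impose a diagram by masking the input separately for each variable (Wehenkel & Louppe, 2021). StrNN replaces these separate passes by one weight-masked pass (Chen et al., 2023). Dependence created by paths across attention layers is studied by Kasai et al. (2020), Gloeckler et al. (2024), and Li & Guo (2026). These works and `CaLM` construct masks or describe their effects. Thm. 6 bounds the size required by all certifying masks at once.

**Cancellation in circuits.** Some linear maps on $L$ bits have XOR circuits of size $O(L)$ but require OR circuits of size $\Omega(L^2/\log^2L)$ (Jukna & Sergeev, 2013; Boyar & Find, 2015). Replacing gates by ORs shows that the latter bound holds for any fan-in-two circuit that connects each output only to its relevant inputs. Our diagram and the counting in Eq. 8 follow this literature, including its use of Nechiporuk's argument for matrices without large all-ones submatrices. Every linear map, however, has a certifying scoped network of size $O(L\log L)$. Our lower bound holds even though such sums cost only one activation.

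**Communication lower bounds.** Assigning a small term to a player who sees all its variables is due to Håstad & Goldmann (1991). The parity–product–parity function and its restriction to a generalized inner product are due to Razborov & Wigderson (1993). Lovett & Srinivasan (2011) obtain nearly linear bounds on the number of symmetric gates in polynomial-size constant-depth circuits. Communication arguments also limit Transformers with one layer or boundedly many decoder layers (Sanford et al., 2023; Peng et al., 2024; Chen et al., 2024). In our setting, the diagram makes the costs of linearly many outputs add, giving a nearly quadratic bound at arbitrary depth.

**Information flow control.** Increasing scopes are an instance of floating labels (Stefan et al., 2011). The construction in Prop. 7(1) is input masking, also known as secure multi-execution (Devriese & Piessens, 2010). Algehed & Flanagan (2020) prove lower bounds for enforcement that treats the original program as a black box. Thm. 6 allows the computation to be redesigned completely, but requires enforcement through scopes.
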